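\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\title{A Covering-Radius Bound on Function-Correcting Codes for $b$-Symbol Read Channels, and Codes Attaining It over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}
\maketitle

\begin{abstract}
Function-Correcting Codes (FCCs), due to Lenz et al.\ \cite{FCC}, protect the value of a function of the message rather than the whole message. Singh et al.\ \cite{FCBSC} carried them over to $b$-symbol read channels, where Sampath and Rajan \cite{Note} obtained a Plotkin-like bound for linear functions from the weights of the kernel. For $t$ errors, that bound is void once the message length reaches $4t+2$. In this work we use the covering radius $\rho$ of the kernel in place of its weights. For $t\ge\rho b$, a linear function of rank $l$ needs redundancy at least $l+1+[2t+1-(2\rho+1)b]^+$. Our main result is a nonlinear encoder which shows that, for every $\rho$, this bound is attained by suitable functions of large rank over large fields. In particular, fix $b\ge2$, $t\ge b$, $l\ge24b$ and a field size $q\ge(l+2t)^2$. As the message length grows, almost every linear function of rank $l$ has optimal redundancy exactly $l+1+[2t+1-3b]^+$, and none needs more. Over smaller fields, including the binary field, the encoder exceeds this value by less than $\log_q(81b^2)$, provided that its redundancy is at most $q^{(b-1)/2}$.
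\end{abstract}

\section{Introduction}
A receiver often needs only one attribute $f(\bs u)$ of a message $\bs u$. A Function-Correcting Code (FCC) \cite{FCC} appends redundancy to $\bs u$ so that this attribute survives $t$ errors. Messages with the same attribute may be confused, so an FCC can be much shorter than a classical Error Correcting Code (ECC). In a $b$-symbol read channel \cite{YBS} each read returns $b$ consecutive symbols, and an error corrupts one read. FCCs for these channels were defined in \cite{FCSPC} for $b=2$ and in \cite{FCBSC} for general $b$.

For linear functions in the Hamming metric, Premlal and Rajan \cite{LFCC} derived a Plotkin-like bound from the weights of the kernel. They also studied coset-wise coding, in which the redundancy depends on $f(\bs u)$ alone, and found functions for which it is optimal. Sampath and Rajan \cite{Note} extended the Plotkin-like bound to $b$-symbol reads. It has since been generalized to arbitrary functions \cite{Simplified}, with no change in the linear case. Exact values are known in the Hamming metric for messages of length $k\le q-2t$ \cite{LS}, for linear functions of rank one, and for linear encoders of linear functions when $t=1$ \cite{Ho}. For $b$-symbol reads of long messages over a fixed field, the bound of \cite{Note} is negative, and the general bound $2(t-b+1)$ of \cite{FCBSC} does not depend on the function.

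This work treats long messages. We give a lower bound in terms of the rank $l$ of $f$ and the covering radius $\rho$ of its kernel, valid for $t\ge\rho b$ (Theorem~\ref{thm:lower}). Its proof is an elementary Singleton-type argument. The main contribution is that the bound cannot be improved when the rank and the field are large. We construct codes for every direct sum of $\rho$ linear functions of large enough rank, and over large fields they meet the bound whenever each summand has covering radius one (Theorem~\ref{thm:upper}). The required field size does not depend on the message length. For $b\ge2$, $t\ge b$, $l\ge24b$ and large $q$, this determines the optimal redundancy of almost every linear function of rank $l$ on long messages (Corollary~\ref{cor:all}). When $2t+1\ge(2\rho+1)b$, these optimal codes use at least $\rho b-1$ fewer symbols than any coset-wise code. The construction is probabilistic, and the encoder is nonlinear although the function is linear.

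\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $[a]^+=\max\{a,0\}$. The field with $q$ elements is $\F_q$, and $\langle\cdot\rangle$ denotes linear span over it. The $j$th entry of a vector $\bs u$ is $u_j$, with indices starting at $1$. The letters $b,t,l,\rho$ denote positive integers, and the message length satisfies $k\ge b$.

\section{Preliminaries}
A \emph{window} of a word of length $n$ is one of its $n$ runs of $b$ cyclically consecutive positions. The $b$-weight $w_b(\bs u)$ counts the windows that meet the support of $\bs u$, and $d_b(\bs u,\bs u')=w_b(\bs u-\bs u')$. One position meets $b$ windows, and $j\ge1$ consecutive positions meet at most $j+b-1$ windows.

\begin{definition}\cite{FCBSC}
Let $f$ be a function on $\F_q^k$. A map $Enc(\bs u)=(\bs u,p(\bs u))$ with $p:\F_q^k\to\F_q^r$ is a \textbf{function-correcting $b$-symbol code}, or $(f,t)$-FCBSC, if
\[
f(\bs u)\ne f(\bs u')\quad\Longrightarrow\quad d_b(Enc(\bs u),Enc(\bs u'))\ge2t+1 .
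\]
The least such $r$ is the optimal redundancy $r_b^f(k,t)$.
\end{definition}

For $\bs v\in\F_q^r$, let $\bar w(\bs v)$ be the number of intervals of $b$ consecutive integers that meet the support of $\bs v$. Since $k\ge b$, this is also the number of windows of a word $(\bs e,\bs v)\in\F_q^{k+r}$ that meet the support of $\bs v$.

The bound that we compare with is the following.

\begin{theorem}\cite{Note}\label{thm:plotkin}
Let $f:\F_q^k\to\F_q^l$ be linear and surjective, and let $s=\sum_{\bs u\in\ker f}w_b(\bs u)$. Then
\begin{equation}\label{eq:plotkin}
r_b^f(k,t)\ge\frac{(2t-b+2)(1-q^{-l})+sq^{-k}}{1-q^{-b}}-k .
\end{equation}
\end{theorem}

Each window is zero on at least a fraction $q^{-b}$ of the kernel, so $s\le k(1-q^{-b})q^{k-l}$. The right side of \eqref{eq:plotkin} is therefore at most $(4t+2-k)(1-q^{-l})$, and it gives no information for $k\ge4t+2$.

\section{Optimal FCBSCs for Linear Functions}
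From now on $f(\bs u)=\bs F\bs u$, where $\bs F\in\F_q^{l\times k}$ has rank $l$. The \emph{covering radius of $f$} is the Hamming covering radius of $\ker f$. It is the least $\rho$ such that every value of $f$ is taken on a message with at most $\rho$ nonzero entries. It equals one exactly when every vector of $\F_q^l$ is a multiple of a column of $\bs F$. An example is the syndrome map of a Hamming code, with its columns in any order.

We write $f=f_1\oplus\dots\oplus f_\rho$ if the message splits into consecutive segments $\bs u^{(1)},\dots,\bs u^{(\rho)}$ and
\[
f(\bs u)=\bigl(f_1(\bs u^{(1)}),\dots,f_\rho(\bs u^{(\rho)})\bigr),
\]
where $f_i:\F_q^{k_i}\to\F_q^{l_i}$ is linear of rank $l_i$. Every linear function has this form with $\rho=1$. If each $f_i$ has covering radius one, then $f$ has covering radius $\rho$. Throughout, put
\begin{equation}\label{eq:c}
c=[\,2t+1-(2\rho+1)b\,]^+ .
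\end{equation}

\subsection{Covering-Radius Bound for FCBSCs}
The proof below restricts the code to one representative of each function value, a device used in \cite{FCC,LFCC,FCBSC}.

\begin{theorem}\label{thm:lower}
If $f$ has rank $l$ and covering radius at most $\rho$, and $t\ge\rho b$, then
\begin{equation}\label{eq:lower}
r_b^f(k,t)\ge l+c+1 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that there is an $(f,t)$-FCBSC with $r\le l+c$. In each of the $q^l$ cosets of $\ker f$ choose a leader of Hamming weight at most $\rho$, taking $\bs0$ in $\ker f$. Call the first $\min\{r,l\}$ symbols of $p(\bs u)$ the prefix of $\bs u$.

If two leaders had the same prefix, their codewords would differ in at most $2\rho$ message positions and within at most $c$ consecutive redundancy positions. Their distance would be at most $2\rho b+c+b-1=2t$ if $c>0$, and at most $2\rho b\le2t$ if $c=0$. Hence the prefixes are distinct. It follows that $r\ge l$ and that every vector of $\F_q^l$ is the prefix of a leader.

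So there is a leader $\bs e\ne\bs0$ whose prefix differs from that of $\bs0$ only in position $l$. Then $p(\bs e)-p(\bs0)$ is confined to at most $c+1$ consecutive positions, and
\[
d_b(Enc(\bs e),Enc(\bs0))\le\rho b+c+b .
\]
This equals $2t+1-\rho b$ if $c>0$, and it is at most $2\rho b$ if $c=0$. In both cases it is at most $2t$, although $f(\bs e)\ne\bs0$.
\end{proof}

\subsection{Codes Attaining the Bound}
Put
\begin{equation}\label{eq:x}
N=81b^2,\qquad
Q=\begin{cases}N,&\rho=1,\\(8N)^{2\rho},&\rho\ge2,\end{cases}
\qquad x=\lceil\log_qQ\rceil .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $b\ge2$ and $t\ge\rho b$, and let $f=f_1\oplus\dots\oplus f_\rho$ with $l_i\ge8(2\rho+1)b$ for all $i$. If $q^{b-1}\ge(l+c+x)^2$, then
\[
r_b^f(k,t)\le l+c+x .
\]
If moreover $q\ge Q$ and each $f_i$ has covering radius one, then \eqref{eq:lower} holds with equality.
\end{theorem}

The redundancy vectors will lie in a linear code $\mathcal C\subseteq\F_q^r$ of dimension $r-c$ with two properties, for a suitable integer $\lambda$:
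\begin{itemize}
\item[(C1)] $\bar w(\bs v)\ge c+b$ for every nonzero $\bs v\in\mathcal C$;
\item[(C2)] the set $\mathcal L=\{\bs v\in\mathcal C:\bar w(\bs v)\le2t\}$ has at most $q^\lambda$ elements.
\end{itemize}
Property (C1) will separate two messages that differ in at least $2\rho b$ windows. Any other pair differs, in some segment, only near the ends and in one short burst. For such a pair we must keep the difference of the redundancies out of $\mathcal L$.

The difficulty is that $\mathcal L$ can contain large subspaces, and the columns of $\bs F$ under a burst may line up with one of them. We first apply a nonlinear bijection to $f(\bs u)$, after which each burst location has fewer than $N$ conflicts. A short linear check on each segment then removes these conflicts, and the $\rho$ checks are packed into $x$ symbols.

The first lemma provides $\mathcal C$, by a randomized form of Varshamov's argument.

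\begin{lemma}\label{lem:inner}
Let $b\ge2$, $r\ge\max\{c,8\}$ and $q^{b-1}\ge r^2$. Then some linear code $\mathcal C\subseteq\F_q^r$ of dimension $r-c$ satisfies (C1) and (C2) with $\lambda=(2\rho+1)b$.
\end{lemma}

\begin{proof}
For $j\in[r]$ and $m\ge1$, let $S_{j,m}$ be the set of $\bs v\in\F_q^r$ with $\bar w(\bs v)\le m+b-1$ whose last nonzero entry is $v_j=1$. Call a maximal run of at least $b$ zeros between two nonzero entries a gap. If $\bs v\in S_{j,m}$ has $\nu$ gaps, they cut the stretch from its first to its last nonzero entry into $\nu+1$ intervals. These have total length
\[
\bar w(\bs v)-(\nu+1)(b-1)\le m-\nu(b-1).
\]
So $\bs v$ is supported on the last $m-\nu(b-1)$ positions of $[j]$ outside the gaps. The gaps are determined by their $2\nu$ distinct endpoints. Hence
\begin{equation}\label{eq:count}
|S_{j,m}|\le\sum_{\nu\ge0}\binom r{2\nu}q^{m-1-\nu(b-1)}\le q^{m-1}\sum_{\nu\ge0}\frac1{(2\nu)!}<1.6\,q^{m-1}.
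\end{equation}

If $c=0$, take $\mathcal C=\F_q^r$. Otherwise choose the columns $\bs a_1,\dots,\bs a_r\in\F_q^c$ of a parity-check matrix in turn. Draw $\bs a_j$ uniformly among the vectors for which $\sum_{i\le j}v_i\bs a_i\ne\bs0$ for all $\bs v\in S_{j,c}$. By \eqref{eq:count}, at least $q^c-1.6q^{c-1}\ge q^c/5$ vectors are available. The resulting code satisfies (C1). In particular the first $c$ columns are independent, so the dimension is $r-c$.

In both cases a fixed $\bs v\ne\bs0$ lies in $\mathcal C$ with probability at most $5q^{-c}$. For $c>0$ this follows by conditioning on the columns before its last nonzero position. Put $m=c+2\rho b$, so that $2t\le m+b-1$ by \eqref{eq:c}. By \eqref{eq:count}, the expected number of nonzero words in $\mathcal L$ is at most
\[
r(q-1)\cdot1.6\,q^{m-1}\cdot5q^{-c}<8rq^{2\rho b}\le q^{\lambda-1},
\]
because $8r\le r^2\le q^{b-1}$. Some outcome therefore satisfies (C2).
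\end{proof}

The second lemma packs $\rho$ checks into the space of one, while keeping some information on the difference of each. Let $\Gamma=\F_q^x$, so that $|\Gamma|\ge Q$.

\begin{lemma}\label{lem:pack}
There is a map $\Theta:\Gamma^\rho\to\Gamma$ such that, for all $\gamma\in\Gamma$ and $i\in[\rho]$, the set
\[
D_i(\gamma)=\bigl\{h_i-h_i':\ \Theta(h_1,\dots,h_\rho)-\Theta(h_1',\dots,h_\rho')=\gamma\bigr\}
\]
has at most $|\Gamma|/N$ elements.
\end{lemma}

\begin{proof}
For $\rho=1$ take the identity. For $\rho\ge2$ put $K=8N$, and identify the additive group $\Gamma$ with $\F_{p_0}^m$, where $p_0$ is prime. Then $p_0^m\ge K^{2\rho}$.

Suppose that $p_0<K$, and let $\nu$ be least with $p_0^\nu\ge N$. Then $p_0^\nu<K^2$, so $\rho\nu\le m$. Let $\Theta$ list the first $\nu$ coordinates of each $h_i$, followed by zeros. Then $\gamma$ determines the first $\nu$ coordinates of $h_i-h_i'$, which gives the claim.

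Suppose that $p_0\ge K$, and let $\nu\ge1$ be greatest with $K^\nu\le p_0$. Then $p_0<K^{2\nu}$, so $\nu m\ge\rho$. Let $\bar h\in\{0,\dots,p_0-1\}$ be the first coordinate of $h\in\Gamma$, and define the digit
\[
\delta(h)=\lfloor4N\bar h/p_0\rfloor\in\{0,\dots,K/2-1\}.
\]
Let $\Theta$ store $\delta(h_1),\dots,\delta(h_\rho)$ as base-$K$ integers, with $\nu$ digits in each coordinate and unused digits equal to zero. The difference of two such integers is $\sum_{j<\nu}\Delta_jK^j$ with $|\Delta_j|\le K/2-1$. Its absolute value is below $K^\nu/2\le p_0/2$, so it is determined by its residue modulo $p_0$. It determines the $\Delta_j$ in turn, by successive reduction modulo $K$. Thus $\gamma$ determines $\delta(h_i)-\delta(h_i')$. This confines $\bar h_i-\bar h_i'$ to an interval of length $p_0/(2N)$, which contains at most $p_0/(2N)+1\le p_0/N$ integers.
\end{proof}

The third lemma is the construction itself. The bijection in it is one Feistel round. Its role is to make a set of differences subspace-evasive, in the sense of \cite{PR,DL}.

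\begin{lemma}\label{lem:enc}
Let $b\ge1$, let $\lambda\ge(2\rho+1)b$ be an integer, and let $f=f_1\oplus\dots\oplus f_\rho$ with $l_i\ge8\lambda$ for all $i$. Put $r=l+c+x$. If a linear code $\mathcal C\subseteq\F_q^r$ of dimension $l+x$ satisfies (C1) and (C2), then there is an $(f,t)$-FCBSC with redundancy $r$ in which $p(\bs u)$ determines $f(\bs u)$.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.}
A random linear map $\phi:\mathcal C\to\F_q^{2\lambda}$ fails to be injective on $\mathcal L$ with probability at most $\binom{|\mathcal L|}2q^{-2\lambda}<1$. Fix one that is injective on $\mathcal L$. By passing to a smaller kernel we may assume that it is also surjective.

Let $\tau:\F_q^l\to\F_q^{2\lambda}$ select the first $2\lambda$ coordinates. Extend $\phi$ to a linear isomorphism
\[
\mathcal C\to\F_q^l\times\Gamma,\qquad\bs v\mapsto(y(\bs v),h(\bs v)),\qquad\text{with }\tau y(\bs v)=\phi(\bs v).
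\]
Let $\sigma_i:\F_q^l\to\F_q^{6\lambda}$ select the last $6\lambda$ of the $l_i$ coordinates that belong to $f_i$. These are disjoint from the coordinates selected by $\tau$.

The vector $\sigma_if(\bs u)$ depends only on segment $i$. Call the first $b-1$ and the last $b-1$ positions of a segment \emph{outer}, and the others \emph{inner}. Let $U_i\subseteq\F_q^{6\lambda}$ be the span of the columns of $\sigma_if$ at the outer positions of segment $i$. Then $\dim U_i\le2b-2$.

\emph{Step 2: the nonlinear map.}
Form a directed graph on $\F_q^{2\lambda}$ with an arc $(\alpha,\bs v)$ from $\alpha$ to $\alpha+\phi(\bs v)$ for every $\alpha$ and every nonzero $\bs v\in\mathcal L$. It has at most $q^{3\lambda}$ arcs. Since $\phi$ is injective on $\mathcal L$, it has no loops, and each ordered pair of vertices carries at most one arc. Given a map $\psi:\F_q^{2\lambda}\to\ker\tau$, define the $i$-label of an arc by
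\[
z_i(\alpha,\bs v)=\sigma_i\bigl(y(\bs v)+\psi(\alpha)-\psi(\alpha+\phi(\bs v))\bigr).
\]
Put $\beta=3b-2$, so that $\beta\le\lambda$. We claim that some $\psi$ satisfies the following for all $i\in[\rho]$:
\begin{itemize}
\item[(a)] no $i$-label lies in $U_i$;
\item[(b)] for every subspace $W\subseteq\F_q^{6\lambda}$ of dimension at most $\beta$, fewer than $N$ arcs have their $i$-label in $W$.
\end{itemize}

Choose the values of $\psi$ independently and uniformly, and fix $i$. The vectors $\sigma_i\psi(\alpha)$ are independent and uniform in $\F_q^{6\lambda}$. Suppose that a set of arcs forms a forest when directions are ignored. Then its $i$-labels are independent and uniform. Indeed, the value of $\psi$ at a leaf occurs in only one of these labels, and we may remove that arc and use induction.

A label lies in a given subspace of dimension at most $\beta$ with probability at most $q^{-5\lambda}$. So (a) fails with probability at most $q^{-2\lambda}$. There are at most $q^{6\lambda\beta}$ subspaces $W$ of dimension at most $\beta$. The probability that one of them contains all the labels of some forest of $3\beta+1$ arcs is at most
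\[
q^{6\lambda\beta}\bigl(q^{3\lambda}q^{-5\lambda}\bigr)^{3\beta+1}=q^{-2\lambda}.
\]
Suppose that there is no such forest. For each $W$, the arcs labelled in $W$ then form a graph whose connected components have sizes $n_1,n_2,\dots$ with $\sum_j(n_j-1)\le3\beta$. The number of these arcs is at most
\[
\sum_jn_j(n_j-1)\le3\beta(3\beta+1)<81b^2,
\]
so (b) holds. Since $2\rho q^{-2\lambda}<1$, the claim follows. Fix such a $\psi$.

\emph{Step 3: the checks.}
Fix $i$, write $\sigma_if(\bs u)=\sum_{j=1}^{k_i}u^{(i)}_j\bs g_j$, and put $\bs g_j=\bs0$ for $j\le0$. Let
\[
W_j=U_i+\langle\bs g_{j-b+1},\dots,\bs g_j\rangle,\qquad
W_j'=U_i+\langle\bs g_{j-b+1},\dots,\bs g_{j-1}\rangle .
\]
Then $\dim W_j\le\beta$ and $W_j'\subseteq W_{j-1}\cap W_j$. With $D_i$ as in Lemma~\ref{lem:pack}, we construct linear maps $\eta_j:W_j\to\Gamma$ for $0\le j\le k_i$ such that
\begin{equation}\label{eq:avoid}
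\eta_j\bigl(z_i(\alpha,\bs v)\bigr)\notin D_i(h(\bs v))\quad\text{for every arc with }z_i(\alpha,\bs v)\in W_j .
\end{equation}

Take $\eta_0=0$ on $W_0=U_i$, where \eqref{eq:avoid} is vacuous by (a). For $j\ge1$ let $\eta_j$ agree with $\eta_{j-1}$ on $W_j'$. This gives \eqref{eq:avoid} for labels in $W_j'$, and it finishes the step if $\bs g_j\in W_j'$. Otherwise we are free to choose $\eta_j(\bs g_j)$. A label in $W_j\setminus W_j'$ has the form $\bs w+\mu\bs g_j$ with $\bs w\in W_j'$ and $\mu\ne0$. Its arc therefore excludes at most $|\Gamma|/N$ choices. By (b) there are fewer than $N$ such arcs, so a valid choice remains.

Define the linear check
\[
H_i(\bs u)=\sum_{m=1}^{k_i}u^{(i)}_m\,\eta_m(\bs g_m).
\]
By construction every $\eta_j$ vanishes on $U_i$, and $\eta_j(\bs g_m)=\eta_m(\bs g_m)$ for $m\ge1$ with $j-b<m\le j$. Consequently, if the nonzero inner entries of $\bs e^{(i)}$ all lie in positions $j-b+1,\dots,j$, then
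\begin{equation}\label{eq:local}
\sigma_if(\bs e)\in W_j\qquad\text{and}\qquad H_i(\bs e)=\eta_j(\sigma_if(\bs e)).
\end{equation}

\emph{Step 4: the encoder.}
Let $p(\bs u)$ be the word of $\mathcal C$ with
\[
y(p(\bs u))=f(\bs u)+\psi(\tau f(\bs u)),\qquad
h(p(\bs u))=\Theta\bigl(H_1(\bs u),\dots,H_\rho(\bs u)\bigr).
\]
Since $\tau\psi=0$, we have $\phi(p(\bs u))=\tau f(\bs u)$. Hence
\begin{equation}\label{eq:decode}
f(\bs u)=y(p(\bs u))-\psi\bigl(\phi(p(\bs u))\bigr),
\end{equation}
and $p(\bs u)$ determines $f(\bs u)$.

Suppose that $f(\bs u)\ne f(\bs u')$ and $d_b(Enc(\bs u),Enc(\bs u'))\le2t$. Put
\[
\bs e=\bs u-\bs u',\qquad\bs v=p(\bs u)-p(\bs u'),\qquad\alpha=\phi(p(\bs u')).
\]
Then $\bs v$ is a nonzero word of $\mathcal L$, so $(\alpha,\bs v)$ is an arc. By \eqref{eq:decode} and the definition of $D_i$,
\begin{equation}\label{eq:conflict}
\sigma_if(\bs e)=z_i(\alpha,\bs v)\quad\text{and}\quad H_i(\bs e)\in D_i(h(\bs v))\qquad\text{for all }i\in[\rho].
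\end{equation}

By (C1) and \eqref{eq:c}, the support of $\bs e$ meets at most $2t-c-b\le2\rho b-1$ windows that lie wholly in the message. So for some $i$ it meets at most $2b-1$ windows that lie wholly in segment $i$. An inner position belongs to $b$ of the windows in its segment, and two positions at distance at least $b$ share none of them. Hence the nonzero inner entries of $\bs e^{(i)}$ lie within $b$ consecutive positions, and \eqref{eq:local} holds for some $j$. Now \eqref{eq:local} and \eqref{eq:conflict} contradict \eqref{eq:avoid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:inner} with $r=l+c+x$, and then Lemma~\ref{lem:enc} with $\lambda=(2\rho+1)b$. This gives the upper bound. If $q\ge Q$, then $x=1$. If each $f_i$ has covering radius one, then Theorem~\ref{thm:lower} gives the matching lower bound.
\end{proof}

We have not optimized the constants, but hypotheses of both kinds in Theorem~\ref{thm:upper} are needed. For fixed $q$ and $f$ with $l>b$, the right side of \eqref{eq:plotkin} has slope greater than $2$ in $t$. So $t$ must be limited in terms of $q$ and $b$. The rank cannot be arbitrarily small either. Suppose that the first column of $\bs F$ is nonzero. Changing $u_1$ alters the codeword only within $r+1$ cyclically consecutive positions, so $r\ge2t+1-b$. For $\rho=1$ and $2t+1\ge3b$, this exceeds \eqref{eq:lower} whenever $l<2b-1$.

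\subsection{Special Cases}
With $\rho=1$, Theorem~\ref{thm:upper} applies to every linear function of large enough rank.

\begin{corollary}\label{cor:all}
Let $b\ge2$, $t\ge b$ and $l\ge24b$, and put
\[
r^*=l+1+[\,2t+1-3b\,]^+ .
\]
Suppose that $q\ge81b^2$ and $q^{b-1}\ge(r^*)^2$; both conditions hold if $q\ge(l+2t)^2$. Then $r_b^f(k,t)\le r^*$ for every $k$ and every linear function $f$ of rank $l$. Equality holds if $f$ has covering radius one. For a uniformly random $\bs F\in\F_q^{l\times k}$, equality holds with probability at least $1-q^l(1-q^{-l})^k$, which tends to $1$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Only the last claim is not contained in Theorem~\ref{thm:upper}. With at least the stated probability, every vector of $\F_q^l$ is a column of $\bs F$. Then $f$ has rank $l$ and covering radius one.
\end{proof}

A function of covering radius one has $k\ge q^{l-1}$. Under the hypotheses of Corollary~\ref{cor:all} this exceeds $4t+2$, so the right side of \eqref{eq:plotkin} is negative for all these functions.

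Taking $b=2$ gives the symbol-pair read channel. For $t\ge3$, $l\ge48$ and $q\ge(l+2t-4)^2$, every function of rank $l$ and covering radius one has
\[
r_2^f(k,t)=l+2t-4 .
\]

Taking $q=2$, $t\ge b$ and $l\ge24b$, every function of rank $l$ and covering radius one satisfies
\[
r^*\le r_b^f(k,t)\le r^*-1+\lceil\log_2(81b^2)\rceil ,
\]
provided that the right side is at most $2^{(b-1)/2}$.

Lemma~\ref{lem:enc} also covers $b=1$, the Hamming metric. Let $t\ge\rho$, and let $f$ be a direct sum of $\rho$ functions, each of covering radius one and rank at least $32t$. Put $r=l+2t-2\rho+1$, and suppose that $q\ge\max\{Q,r\}$. Then $x=1$ and $c=2t-2\rho$. A Reed--Solomon code of length $r$ and dimension $r-c$ satisfies (C1). It has $|\mathcal L|\le\binom r{2t}q^{2\rho}\le q^{4t}$, so (C2) holds with $\lambda=4t$. Together with Theorem~\ref{thm:lower}, this gives
\[
r_1^f(k,t)=l+2t-2\rho+1 .
\]
For $t=\rho$, one symbol beyond the length of the function value is thus enough to correct $t$ errors.

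\subsection{Comparison with Simpler Encoders}
Let $f$ have covering radius $\rho$, let $t\ge\rho b$, and consider a coset-wise code, in which $p(\bs u)$ depends only on $f(\bs u)$. Some two function values have redundancies that agree in the first $l-1$ symbols. These values have preimages that differ in at most $\rho$ positions. Hence $\rho b+(r-l+1)+(b-1)\ge2t+1$, that is,
\[
r\ge l+2t+1-(\rho+1)b .
\]
When $2t+1\ge(2\rho+1)b$, this exceeds \eqref{eq:lower} by $\rho b-1$.

Our encoder belongs to the wider class in which $p(\bs u)$ determines $f(\bs u)$. Within this class, neither its logarithmic term nor its nonlinearity can be removed in general.

\begin{proposition}\label{prop:restricted}
Let $j=t-b+1$ satisfy $1\le j\le l$. Suppose that every $j$-tuple of vectors of $\F_q^l$ occurs as $j$ consecutive columns of $\bs F$. If $p(\bs u)$ determines $f(\bs u)$ in an $(f,t)$-FCBSC, then
\[
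r\ge l+\log_q(j/3).
\]
If $p$ is also linear, then $r\ge l+j$.
\end{proposition}

\begin{proof}
We have $r\ge l\ge j$. Call the first $r-j$ symbols of $p(\bs u)$ the head of $\bs u$. Suppose that two messages have the same head and differ only within $j$ consecutive positions. Their codewords are at distance at most $2(j+b-1)=2t$, so they have the same function value.

Say that a value $\bs y$ favours a head if more than a fraction $1/j$ of $f^{-1}(\bs y)$ has that head. Given distinct values $\bs y_1,\dots,\bs y_j$, take unit vectors $\bs e_1,\dots,\bs e_j$ at consecutive positions with $f(\bs e_m)=\bs y_m$. For each $\bs u\in\ker f$ the messages $\bs u+\bs e_m$ have distinct heads. As $\bs u$ runs over $\ker f$, the message $\bs u+\bs e_m$ runs over $f^{-1}(\bs y_m)$. So no head is favoured by $j$ values.

A value whose preimages receive fewer than $j$ distinct redundancy vectors favours some head. There are therefore at most $jq^{r-j}$ such values. Different values use disjoint sets of redundancy vectors, so
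\[
q^r\ge j\,(q^l-jq^{r-j}).
\]
Since $j^2q^{-j}<2$, this gives $q^{r-l}\ge j/3$.

Now let $p$ be linear. Then $f=A\circ p$ for a surjective linear map $A:\F_q^r\to\F_q^l$. Let $T\subseteq\F_q^r$ be the space of vectors supported on the last $j$ positions, and choose $j$ consecutive columns of $\bs F$ that span $A(T)$. Let $E$ be a space of messages supported on these positions that $f$ maps bijectively onto $A(T)$. Then $p$ is injective on $E$, and $p(E)\cap T=\{\bs0\}$ by the first paragraph. Both $p(E)$ and $T$ lie in $A^{-1}(A(T))$, which has dimension $\dim E+r-l$. Hence $j\le r-l$.
\end{proof}

The hypothesis on $\bs F$ holds for almost every matrix as $k\to\infty$. Take $\rho=1$ and $t=\lfloor(3b-1)/2\rfloor$, so that $c=0$ and $j\ge b/2$, and assume that $l\ge24b$ and $q^{b-1}\ge(l+x)^2$. For such matrices the least redundancy in this class lies between $l+\log_q(b/6)$ and $l+\lceil\log_q(81b^2)\rceil$, while the linear encoders in the class need at least $l+b/2$. We do not know whether a logarithmic term is needed over small fields when the encoder is unrestricted.

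\end{document}
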